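\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\mb{\mathbb}

\begin{document}
\sloppy
\title{\LARGE \bf The Critical Sampling Rate for Robust Damping of Collocated Flexible Structures: Integral Resonant Control with Deterministic and Random Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly a digital controller can take point samples of position and still guarantee one continuous-time $L_2$ gain for a whole class of collocated flexible structures. The class has bounded DC gain, any number of modes, arbitrarily light damping, and natural frequencies in a finite union of compact intervals $S\subset(0,\infty)$. For deterministic controllers, the critical rate is $|S|/\pi$. Above it, a discrete-time integral resonant controller (IRC) with a periodic nonuniform clock has finite worst-case gain. Below it, no deterministic controller does, even if it is nonlinear and self-triggered. There, if all damping ratios are at least $\zeta$, the best worst-case gain lies between two positive powers of $\log(1/\zeta)$ as $\zeta\to0$. A random clock removes the threshold. With Poisson sampling at any rate $\lambda>0$, a discrete-time IRC has finite worst-case mean-square gain, and its order $1/\lambda$ as $\lambda\to0$ is optimal. Computational delay is assumed to be zero.
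\end{abstract}

\section{INTRODUCTION}
A flexible structure has many lightly damped modes, whose number and frequencies are rarely known accurately. When force is applied where position is measured, the structure is negative imaginary (NI), and a bound on its DC gain is enough to design a stabilizing controller \cite{LP}. The integral resonant controller (IRC) of \cite{AFM} is a first-order controller of this kind. It bounds all resonance peaks in a given band, however small the natural damping is.

A discrete-time IRC was introduced in \cite{IRC}, using the theory of sampled NI systems in \cite{ZOH}; see \cite{HIGS} for a recent nonlinear counterpart. A main purpose of \cite{IRC} is to permit slower sampling, and its stability theorem contains no explicit condition on the sampling rate. However, that theorem assumes that the sampled plant is minimal, and it gives no bound on the response to disturbances. A structure can vibrate strongly while its samples are almost zero. Hence it remains to ask how many samples per second are needed to damp a structure whose model is unknown.

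Existing results address different questions. Sampled-data $H_\infty$ design treats a known plant \cite{CF,Mirkin}, and for state feedback evenly spaced samples are then optimal \cite{AH}. The results of \cite{Wakaiki} allow infinitely many modes but require sufficiently fast sampling. Random sampling has long been used against aliasing \cite{SS}, and feedback with random sampling is studied in \cite{TN,TCL}, typically with a rate that is large enough for the given plant.

In this article, we answer the question for collocated structures with DC gain at most $\gamma$ and any number of modes. Their natural frequencies lie in a finite union of compact intervals $S\subset(0,\infty)$, of total length $|S|$ in rad/s. Performance is the worst-case $L_2$ gain from a force disturbance to the continuous-time displacement, starting from rest. The controller takes point samples at average rate $\lambda$ and may use them without delay. The results are as follows.

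a) If $\lambda>|S|/\pi$, the discrete-time IRC with a suitable periodic clock has finite worst-case gain, even when undamped modes are allowed (Theorem \ref{th:above}).

b) If $\lambda<|S|/\pi$, every deterministic controller has infinite worst-case gain. If all damping ratios are at least a small $\zeta>0$, the best gain lies between constant multiples of $\gamma\log^{1/51}(1/\zeta)$ and $\gamma\log^{10}(1/\zeta)$ (Theorems \ref{th:log} and \ref{th:below}). The open-loop value is of order $\gamma/\zeta$.

c) With a Poisson clock of any rate, the mean-square response under the discrete-time IRC is within an explicit factor of the response under a corresponding continuous-time IRC. The factor does not depend on the number or frequencies of the modes (Theorem \ref{th:poisson}). For $\lambda^2\le\min S\cdot\max S$, the resulting gain is of order $\gamma\max S/\lambda$, which is optimal up to an absolute constant (Theorem \ref{th:optimal}).

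The number $|S|/\pi$ is Landau's rate for sampling signals with spectrum in $S\cup(-S)$ \cite{Landau}. Landau's theorem does not give b), because each individual structure has high gain only on a small set of frequencies. Indeed, for a fixed number of modes there is no threshold (Remark \ref{rem:order}). We prove b) by finding an additive pattern in the gaps of an arbitrary clock and building a structure that resonates with it. The use of arithmetic structure to obstruct universal sampling is due to Olevskii and Ulanovskii \cite{OU}. Our tools are Szemer\'edi's cube lemma \cite{Sz} and Riesz products \cite{Zyg}. The deterministic upper bounds use multicoset sampling \cite{FB,ME} and a theorem of Rudelson and Vershynin \cite{RV}. The proof of c) is a mean-square small-gain argument in the manner of \cite{WB}, with loop gains bounded by the NI property.

Section \ref{sec:pre} formulates the problem. Section \ref{sec:det} constructs the deterministic clocks, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:ran} treats random clocks. Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

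Notation: $|\cdot|$ is the Euclidean norm, the induced matrix norm, or the Lebesgue measure of a set. The norms of $L_2(\mb R)$ and $\ell_2$ are written $\|\cdot\|$, and that of $L_2(0,\tau)$ is $\|\cdot\|_\tau$. The Fourier transform is $\widehat v(\omega)=\int v(t)e^{-j\omega t}dt$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, where the constant depends only on the quantities named in the result being proved. The upper density of $\mathcal A\subset\mb N$ is $\limsup_{q\to\infty}\#(\mathcal A\cap[0,q))/q$.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Collocated flexible structures}
Consider the plant $y=G(u+w)$, with control $u$, disturbance $w$ and displacement $y$ in $\mb R^p$, where
\begin{equation}\label{eq:G}
G(s)=\sum_{i=1}^n\frac{\omega_i^2\,\psi_i\psi_i^T}{s^2+2\zeta_i\omega_is+\omega_i^2},
\end{equation}
$\omega_i>0$, $\zeta_i\ge0$ and $\psi_i\in\mb R^p$. All signals vanish for $t<0$. Fix $\gamma>0$ and a finite union $S\subset(0,\infty)$ of compact intervals of positive length. Let $\Omega_0=\min S$ and $\Omega=\max S$.

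\begin{definition}
For $0\le\zeta\le1/2$, the class $\mathcal G_\zeta$ consists of all plants (\ref{eq:G}), with arbitrary $n$, such that $G(0)\le\gamma I$, $\omega_i\in S$ and $\zeta_i\ge\zeta$ for all $i$.
\end{definition}

Since the matrix $[\psi_1\cdots\psi_n]$ has norm at most $\sqrt\gamma$, we have
\begin{equation}\label{eq:off}
|G(j\omega)|\le\gamma\max_i\frac{\omega_i^2}{|\omega_i^2-\omega^2|}\le\frac{\gamma\Omega}{\min_i||\omega|-\omega_i|}.
\end{equation}
A realization of (\ref{eq:G}) is
\begin{equation}\label{eq:ss}
\dot x=A\left(x-C^T(u+w)\right),\qquad y=Cx,
\end{equation}
where $C=[\psi_1\ 0\ \cdots\ \psi_n\ 0]$ and $A$ is block diagonal with blocks $\omega_i\left[\begin{smallmatrix}0&1\\-1&-2\zeta_i\end{smallmatrix}\right]$. Here $CC^T=G(0)$, $CAC^T=0$ and $A+A^T\le0$. The last property gives the NI inequality
\begin{equation}\label{eq:NI}
x^T\dot x\le(u+w)^T\dot y.
\end{equation}

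\subsection{Digital controllers and worst-case gain}
\begin{definition}
A \emph{deterministic controller} is a rule that generates instants $0\le t_1<t_2<\cdots$, finitely many in each bounded interval, and a locally square integrable input $u$. The instant $t_1$ and the input before $t_1$ are fixed. The instant $t_{k+1}$ and the input on $[t_k,t_{k+1})$ are functions of the readings $y(t_1),\dots,y(t_k)$. In a \emph{randomized controller}, the rule may also depend measurably on a random seed.
\end{definition}

This permits nonlinear and adaptive laws, unlimited memory, arbitrary hold functions and self-triggering. It does not permit monitoring $y$ between samples.

The \emph{idle instants} of a controller are those it generates when every reading is zero. Let $\mathcal N(\tau)$ be their number in $[0,\tau)$. The \emph{rate} of the controller is $\liminf_{\tau\to\infty}\mb E\,\mathcal N(\tau)/\tau$. Our lower bounds therefore cover every controller that obeys a rate limit on all trajectories. The clocks in our upper bounds do not depend on the readings.

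\begin{definition}
The \emph{worst-case gain} $J(\zeta)$ of a controller is the least $J$ such that
\begin{equation}\label{eq:gain}
\mb E\|y\|_\tau^2\le J^2\|w\|_\tau^2
\end{equation}
for all $G\in\mathcal G_\zeta$, all $\tau>0$ and all nonrandom $w\in L_2(0,\tau)$. It is infinite if no such $J$ exists. Its infima over deterministic and over randomized controllers of rate at most $\lambda$ are $J_{\rm det}(\lambda,\zeta)$ and $J_{\rm ran}(\lambda,\zeta)$.
\end{definition}

\begin{remark}\label{rem:idle}
A controller with $J(\zeta)<\infty$ almost surely applies zero input as long as its readings are zero. To see this, take $w=0$ and $G=\gamma\Omega^2(s+\Omega)^{-2}I$. Then (\ref{eq:gain}) forces $y=0$, so all readings vanish and $u=0$.
\end{remark}

\subsection{Discrete-time IRC with an arbitrary clock}
The controller of \cite{IRC} is $u_k=(I+\Gamma D)u_{k-1}+\Gamma y(t_k)$, with $u(t)=u_k$ on $[t_k,t_{k+1})$. We start it from zero and take $D=-I/\kappa$ and $\Gamma=\alpha\kappa I$, so that
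\begin{equation}\label{eq:IRC}
\Delta_k:=u_k-u_{k-1}=\alpha\left(\kappa y(t_k)-u_{k-1}\right).
\end{equation}
We always assume the conditions $-2\Gamma^{-1}<D<-\gamma I$; i.e.,
\begin{equation}\label{eq:par}
0<\alpha<2,\qquad0<\kappa\gamma<1.
\end{equation}
Let $e=\kappa y-u$ and $\xi=[x^T\ u^T]^T$. We use the Lyapunov function of \cite{IRC}, $W=\frac12\xi^TQ\xi$, where
\begin{equation*}
Q=\begin{bmatrix}I&-C^T\\-C&I/\kappa\end{bmatrix}>0.
\end{equation*}

\begin{lemma}\label{lem:energy}
For any clock, the loop (\ref{eq:ss}), (\ref{eq:IRC}) satisfies
\begin{equation*}
W(\tau)+\frac{2-\alpha}{2\alpha\kappa}\sum_{t_k\le\tau}|\Delta_k|^2\le\int_0^\tau w^T\dot y\,dt.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Between samples, (\ref{eq:NI}) gives $\dot W\le w^T\dot y$. Also, $2W=|x|^2-\kappa|y|^2+|e|^2/\kappa$. At $t_k$, the state $x$ is unchanged and $e$ jumps from $\Delta_k/\alpha$ to $(1-\alpha)\Delta_k/\alpha$.
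\end{IEEEproof}

In the proofs of Sections \ref{sec:det} and \ref{sec:lower}, we rescale $y$ so that $\gamma=1$.

\section{DISCRETE-TIME IRC WITH A DETERMINISTIC CLOCK}\label{sec:det}
We first show that the IRC performs well whenever its clock resolves the frequencies at which the plant is large, together with those near zero. In this section, clocks are indexed by $k\in\mb Z$. Instants before time zero have no effect.

\begin{lemma}\label{lem:loop}
Let $\gamma=1$, let $G\in\mathcal G_0$ have all $\zeta_i>0$, and let $0<h\le t_{k+1}-t_k\le h'$ for all $k$. Suppose that $M\ge1$, $L>0$ and a measurable set $E\subset[-3\Omega,3\Omega]$ satisfy:
\begin{enumerate}
\item $|\omega|\ge1/M$ and $|G(j\omega)|\le M$ for all $\omega\notin E$;
\item $\|v\|^2\le L\sum_k|v(t_k)|^2$ for all complex $v\in L_2$ with $\widehat v=0$ outside $E$.
\end{enumerate}
Then the IRC (\ref{eq:IRC}) gives $\|y\|_\tau\lesssim M^2\|w\|_\tau$. The constant depends only on $\Omega_0,\Omega,\alpha,\kappa,h,h'$ and $L$.
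\end{lemma}
\begin{IEEEproof}
By causality, we may assume that $w=0$ after time $\tau$. Then $\Delta\in\ell_2$ by Lemma \ref{lem:energy}. Integration over each sampling interval gives, for locally absolutely continuous $v$,
\begin{align}
\textstyle\sum_k|v(t_k)|^2&\lesssim\|v\|^2+\|\dot v\|^2,\label{eq:sob1}\\
\|v\|^2&\lesssim\textstyle\sum_k|v(t_k)|^2+\|\dot v\|^2.\label{eq:sob2}
\end{align}
Let $\bar u$ be the piecewise linear function with $\bar u(t_k)=u_{k-1}$. Set
\begin{equation*}
f=w+u-\bar u,\quad z=\kappa y-\bar u,\quad R=\|w\|+\|\Delta\|.
\end{equation*}
Then $y=G(\bar u+f)$, $z(t_k)=\Delta_k/\alpha$ and $\|\dot{\bar u}\|+\|f\|\lesssim R$.

We check that $z$ and $\bar u$ are in $L_2$. Since $G$ is stable and strictly proper, $\dot y=G\dot{\bar u}+sGf\in L_2$. Hence $\dot z\in L_2$, and $z\in L_2$ by (\ref{eq:sob2}). With the stable transfer matrix $G_1=(G-G(0))/s$, we have
\begin{equation*}
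(\kappa G(0)-I)\bar u=z-\kappa G_1\dot{\bar u}-\kappa Gf\in L_2.
\end{equation*}
Thus $\bar u\in L_2$ by (\ref{eq:par}), and
\begin{equation}\label{eq:z}
\widehat z=(\kappa G(j\omega)-I)\widehat{\bar u}+\kappa G(j\omega)\widehat f.
\end{equation}

According to (\ref{eq:off}), $|G(j\omega)|\le4/3$ for $|\omega|\le\Omega_0/2$, and $|G(j\omega)|\lesssim\omega^{-2}$ for $|\omega|\ge2\Omega$. With Condition 1), this gives
\begin{equation*}
(1+|\omega|)|\widehat z|\lesssim M\left(|\omega\widehat{\bar u}|+|\widehat f|\right),\qquad\omega\notin E.
\end{equation*}
Write $z=z_1+z_2$, where $\widehat z_1$ is the restriction of $\widehat z$ to $E$. Then $\|z_2\|+\|\dot z_2\|\lesssim MR$. By (\ref{eq:sob1}), the sequence $z_1(t_k)=\Delta_k/\alpha-z_2(t_k)$ has norm $\lesssim MR$. Condition 2) now gives $\|z_1\|\lesssim MR$, and $\|\dot z_1\|\le3\Omega\|z_1\|$. Therefore,
\begin{equation*}
\|z\|+\|\dot z\|+\|\dot y\|\lesssim MR.
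\end{equation*}
Lemma \ref{lem:energy} yields $\|\Delta\|^2\lesssim M\|w\|R$, and hence $R\lesssim M\|w\|$.

Finally, choose $0<\delta<\Omega_0$ with $\kappa<1-\delta^2/\Omega_0^2$. For $|\omega|\le\delta$, the matrix $\kappa G(j\omega)-I$ has a uniformly bounded inverse by (\ref{eq:off}), so (\ref{eq:z}) gives $|\widehat{\bar u}|\lesssim|\widehat z|+|\widehat f|$. For $|\omega|>\delta$, we have $|\widehat{\bar u}|\le|\omega\widehat{\bar u}|/\delta$. Thus $\|\bar u\|\lesssim MR$, and $\|y\|\lesssim MR\lesssim M^2\|w\|$.
\end{IEEEproof}

We obtain Condition 2) from multicoset sampling \cite{FB}. Let $h=\pi/(3\Omega)$ and let $N$ be even. Divide $[-3\Omega,3\Omega)$ into the cells
\begin{equation*}
I_l=\left[\tfrac{2\pi l}{Nh},\tfrac{2\pi(l+1)}{Nh}\right),\qquad-N/2\le l<N/2.
\end{equation*}
A nonempty set $\mathcal B\subset\{0,\dots,N-1\}$ defines the periodic clock $h(\mathcal B+N\mb Z)$, whose rate is $\#\mathcal B/(Nh)$.

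\begin{lemma}\label{lem:coset}
Let $E=\bigcup_{l\in\mathcal L}I_l$ and $\theta>0$. Suppose that
\begin{equation}\label{eq:DFT}
\sum_{b\in\mathcal B}\Big|\sum_{l\in\mathcal L}c_le^{2\pi jlb/N}\Big|^2\ge\theta N\sum_{l\in\mathcal L}|c_l|^2
\end{equation}
for all complex $c_l$. Then every clock containing $h(\mathcal B+N\mb Z)$ satisfies Condition 2) of Lemma \ref{lem:loop} with $L=h/\theta$.
\end{lemma}
\begin{IEEEproof}
By Fourier inversion and Parseval's identity on $I_0$, the sum $\sum_{q\in\mb Z}|v(bh+qNh)|^2$ equals
\begin{equation*}
\frac1{2\pi Nh}\int_{I_0}\Big|\sum_{l\in\mathcal L}\widehat v\left(\omega+\tfrac{2\pi l}{Nh}\right)e^{2\pi jlb/N}\Big|^2d\omega.
\end{equation*}
Sum over $b\in\mathcal B$ and apply (\ref{eq:DFT}) to each component.
\end{IEEEproof}

\begin{theorem}\label{th:above}
Suppose $\lambda>|S|/\pi$. There is a periodic clock of rate below $\lambda$, depending only on $S$ and $\lambda$, with which every IRC (\ref{eq:IRC}) satisfying (\ref{eq:par}) has $J(0)<\infty$.
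\end{theorem}
\begin{IEEEproof}
Let $E$ be the union of the cells that meet the $\delta$-neighborhood of $S\cup(-S)\cup\{0\}$. Fix $\delta<\Omega$ small and then $N$ large, so that $|E|<2\pi\lambda$. If $E$ has $r$ cells, take $\mathcal B=\{0,\dots,r-1\}$. The rate is $|E|/(2\pi)<\lambda$. The matrix in (\ref{eq:DFT}) is a square Vandermonde matrix with distinct nodes, so (\ref{eq:DFT}) holds for some $\theta>0$. By (\ref{eq:off}), Condition 1) holds with $M=\max\{1,1/\delta,\Omega/\delta\}$.

Lemma \ref{lem:loop} gives one bound for all plants with positive damping ratios. For fixed $w$ and $\tau$, the response depends continuously on the $\zeta_i$. Hence the bound holds on all of $\mathcal G_0$.
\end{IEEEproof}

\begin{remark}\label{rem:order}
If the number of modes is at most a fixed $n$, any positive rate suffices. Let $E$ consist of the cells containing $0$ and the $\pm\omega_i$, together with their neighbors. Take $\mathcal B=\{0,\dots,6n+2\}$ and $N$ large. There are finitely many such sets $E$, so the same proof applies with a common $\theta$.
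\end{remark}

For lower rates and unrestricted $n$, we use the following consequence of \cite[Theorem 3.4]{RV}.

\begin{lemma}\label{lem:RV}\cite{RV}
There is an absolute constant $C_0$ with the following property. If $N\ge4$, $r\ge2$ and $C_0r\log^4N\le m\le N$, then some $\mathcal B$ with at most $m$ elements satisfies (\ref{eq:DFT}), with $\theta=m/(C_0N)$, for every $\mathcal L$ with at most $r$ elements.
\end{lemma}

\begin{theorem}\label{th:log}
Let $\lambda>0$ and let (\ref{eq:par}) hold. For every sufficiently small $\zeta>0$, there is a periodic clock of rate at most $\lambda$ with which the IRC (\ref{eq:IRC}) has
\begin{equation*}
J(\zeta)\lesssim\gamma\log^{10}(1/\zeta).
\end{equation*}
The constant and the range of $\zeta$ depend only on $S,p,\lambda,\alpha$ and $\kappa\gamma$.
\end{theorem}
\begin{IEEEproof}
By decreasing $\lambda$, we may assume $\lambda h\le1$. Let $N$ be the least even integer for which the cell length is at most $\zeta\Omega_0$. Then $N$ is of order $1/\zeta$. Take $\mathcal B$ from Lemma \ref{lem:RV} with
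\begin{equation*}
m=\lfloor\lambda Nh/2\rfloor,\qquad r=\lfloor m/(C_0\log^4N)\rfloor.
\end{equation*}
Let the clock be the union of $h(\mathcal B+N\mb Z)$ and $h\lceil2/(\lambda h)\rceil\mb Z$. Its rate is at most $\lambda$, its gaps lie in $[h,h+2/\lambda]$, and $\theta\gtrsim1$.

Let $G\in\mathcal G_\zeta$. At $s=j\omega$, the $i$th denominator in (\ref{eq:G}) has modulus at least $\omega_i||\omega|-\omega_i|$. Its modulus is also at least $\zeta\omega_i^2$, by the imaginary part if $|\omega|\ge\omega_i/2$ and by the real part otherwise. Hence
\begin{equation*}
|G(j\omega)|\le U(\omega):=\sum_i\frac{\Omega|\psi_i|^2}{\max\{||\omega|-\omega_i|,\zeta\Omega_0\}}.
\end{equation*}
Since $\sum_i|\psi_i|^2\le p$, the integral of $U$ over $[-3\Omega,3\Omega]$ is $\lesssim\log N$. Also, $U$ varies by at most a factor of two on each cell.

Let $E$ be the union of the cells that meet $(-1/M,1/M)$ or contain a point with $U>M$. Their number is $\lesssim1+N\log N/M$. If $M$ is a sufficiently large constant times $\log^5N$, this number is at most $r$ for all large $N$. Lemmas \ref{lem:loop} and \ref{lem:coset} now give the result.
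\end{IEEEproof}

\begin{remark}
A slow uniform clock cannot achieve this. If its step is $h_u$ and $\nu\in S$ is a multiple of $\pi/h_u$, take a single mode with frequency $\nu$, damping ratio $\zeta$ and DC gain $\gamma$. For a nonzero $\chi\in C_c^\infty(0,1)$, the motion $y=\chi(t/T)\sin\nu t$ gives only zero readings. The force producing it satisfies $\|w\|/\|y\|\to2\zeta/\gamma$ as $T\to\infty$. By Remark \ref{rem:idle}, every controller with this clock has $J(\zeta)\ge\gamma/(2\zeta)$.
\end{remark}

\section{A LOWER BOUND FOR ALL DETERMINISTIC CONTROLLERS}\label{sec:lower}
We construct a motion that vanishes at all idle instants and that some admissible structure performs under a very small force. The motion consists of nearly identical wave packets. The first lemma supplies the packets. Let $\rho(\omega)=1+|\omega|^3$.

\begin{lemma}\label{lem:packet}
Let $0<\mu<|S|/\pi$. For all large $T$, there is a real vector space $\mathcal V\subset C_c^\infty(0,T)$ with $\mu T\le\dim\mathcal V\lesssim T$ such that every $\varphi\in\mathcal V$ satisfies
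\begin{align}
\|\varphi'''\|&\lesssim\|\varphi\|,\label{eq:smooth}\\
|\widehat\varphi(\omega)|&\lesssim T^{-1}(1+|\omega|)^{-4}\|\varphi\|,\qquad|\omega|\notin S.\label{eq:leak}
\end{align}
The constants depend only on $S$ and $\mu$.
\end{lemma}
\begin{IEEEproof}
Choose a finite union $S'$ of compact intervals in the interior of $S$, and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, such that
\begin{equation*}
(1-2\eta)|S'|/\pi>\mu,\qquad\eta:=\int_0^1(1-\chi^2)\,dt.
\end{equation*}
Let $b_1,\dots,b_m$ be the functions $\sqrt{2/T}\cos\nu t$ and $\sqrt{2/T}\sin\nu t$ with $\nu\in S'\cap(2\pi/T)\mb Z$. They are orthonormal on $[0,T]$, and $m=T|S'|/\pi+O(1)$.

For $c\in\mb R^m$, let $\Phi c=\chi(t/T)\sum_ic_ib_i$. The matrix $I-\Phi^*\Phi$ is positive semidefinite with trace $\eta m$. Hence at most $2\eta m$ of its eigenvalues exceed $1/2$. On the span of the remaining eigenvectors, $\|\Phi c\|^2\ge|c|^2/2$. The image $\mathcal V$ of this span has the required dimension.

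The $k$th derivative of $\sum_ic_ib_i$ has norm at most $\Omega^k|c|$ on $[0,T]$, so Leibniz's rule gives (\ref{eq:smooth}). If $|\omega|\notin S$ and $\nu\in S'$, then $|\omega\pm\nu|\gtrsim1+|\omega|$. Since $|\widehat\chi(\omega)|\lesssim\omega^{-4}$, the transform of each $\chi(t/T)b_i$ at such $\omega$ has modulus $\lesssim T^{-7/2}(1+|\omega|)^{-4}$. The Cauchy--Schwarz inequality gives (\ref{eq:leak}).
\end{IEEEproof}

The second lemma supplies the positions of the packets. It is a version of the cube lemma of \cite{Sz} with rapidly increasing steps.

\begin{lemma}\label{lem:cube}
Let $\mathcal A\subset\mb N$ have upper density at least $\delta>0$, and let $r\ge1$. There are $q_0\in\mb N$ and positive integers $d_1,\dots,d_r$ with $d_{i+1}\ge3d_i$ and $d_r\le(6/\delta)^{2^r}$ such that
\begin{equation*}
\mathcal H:=\Big\{q_0+\sum_{i=1}^r\epsilon_id_i:\epsilon_i\in\{0,1\}\Big\}\subset\mathcal A.
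\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix a positive integer $b$ and consider the sets $\mathcal A-ib$ for $0\le i<\lceil2/\delta\rceil$. Along a suitable sequence of intervals $[0,q)$, their densities sum to at least $2-o(1)$. By Bonferroni's inequality, the densities of their pairwise intersections sum to at least $1-o(1)$. There are at most $3/\delta^2$ pairs. Hence $\mathcal A\cap(\mathcal A-kb)$ has upper density at least $\delta^2/3$ for some $1\le k\le2/\delta$.

Start with $\mathcal A_0=\mathcal A$ and $d_0=1$. Apply this observation to $\mathcal A_i$ with $b=3d_i$, and set $d_{i+1}=kb$ and $\mathcal A_{i+1}=\mathcal A_i\cap(\mathcal A_i-d_{i+1})$. By induction, $\mathcal A_i$ has upper density at least $3(\delta/3)^{2^i}$, and $d_{i+1}\le2d_i(3/\delta)^{2^i}$. This gives the bound on $d_r$. Any $q_0\in\mathcal A_r$ completes the construction.
\end{IEEEproof}

\begin{theorem}\label{th:below}
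Suppose $0<\lambda<|S|/\pi$. For all sufficiently small $\zeta>0$,
\begin{equation*}
J_{\rm det}(\lambda,\zeta)\gtrsim\gamma\log^{1/51}(1/\zeta).
\end{equation*}
The constant and the range of $\zeta$ depend only on $S$ and $\lambda$. In particular, $J_{\rm det}(\lambda,0)=\infty$.
\end{theorem}
\begin{IEEEproof}
Consider a deterministic controller of rate at most $\lambda$ with $J(\zeta)<\infty$. We use a plant and a disturbance that act only in the first channel, so the signals below are scalar. Fix $\mu\in(\lambda,|S|/\pi)$. Let $T$ be large, depending only on $S$ and $\lambda$, and take $\mathcal V$ from Lemma \ref{lem:packet}.

\emph{Step 1: a motion that the controller does not see.}
Call $q\in\mb N$ sparse if $[qT,(q+1)T)$ contains fewer than $\mu T$ idle instants. The sparse indices have upper density at least $1-\lambda/\mu$. For each of them, a dimension count gives $\varphi_q\in\mathcal V$ with $\|\varphi_q\|=1$ such that $\varphi_q(t-qT)$ vanishes at all idle instants.

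The unit sphere of $\mathcal V$ is covered by at most $(1+2T)^{\dim\mathcal V}$ balls of radius $1/T$ centered on it. Hence there are a unit vector $\varphi\in\mathcal V$ and a set $\mathcal A$ of sparse indices, of upper density at least $e^{-T^2}$, with $\|\varphi_q-\varphi\|\le1/T$ for $q\in\mathcal A$.

Let $r$ be the least integer with $(23/24)^r\le T^{-3}$. Then $2^r\le2T^{49}$. Lemma \ref{lem:cube} gives a set $\mathcal H\subset\mathcal A$ of $2^r$ elements with
\begin{equation}\label{eq:dr}
\log d_r\lesssim T^{51}.
\end{equation}
Define
\begin{align*}
y(t)&=2^{-r/2}\sum_{q\in\mathcal H}\varphi_q(t-qT),\\
y_1(t)&=2^{-r/2}\sum_{q\in\mathcal H}\varphi(t-qT),
\end{align*}
and $y_2=y-y_1$. Then $y$ vanishes at every idle instant. The packets have disjoint supports, so $\|y\|=\|y_1\|=1$. Applying (\ref{eq:smooth}) to each $\varphi_q-\varphi$ gives
\begin{equation}\label{eq:y2}
\int\rho^2|\widehat y_2|^2d\omega\lesssim\|y_2\|^2+\|y_2'''\|^2\lesssim T^{-2}.
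\end{equation}

\emph{Step 2: concentration of its spectrum.}
We have $|\widehat y_1|=|\widehat\varphi|P$, where
\begin{equation*}
P(\omega)=2^{-r/2}\Big|\sum_{q\in\mathcal H}e^{-j\omega T(q-q_0)}\Big|=\prod_{i=1}^r\sqrt{1+\cos d_iT\omega}.
\end{equation*}
The function $P$ has period $2\pi/T$, and $P^2$ has mean one. Since $\sqrt{1+v}\le1+v/2-v^2/12$ for $|v|\le1$,
\begin{equation*}
P(\omega)\le\prod_{i=1}^r\left(\frac{23}{24}+\frac{\cos d_iT\omega}2-\frac{\cos2d_iT\omega}{24}\right).
\end{equation*}
As $d_{i+1}\ge3d_i$, there is no nontrivial relation $\sum_i\epsilon_id_i=0$ with integers $|\epsilon_i|\le2$. The last product therefore has mean $(23/24)^r$, and
\begin{equation}\label{eq:P}
\int_0^{2\Omega}P\,d\omega\lesssim T^{-3}.
\end{equation}

Let $E=\{\omega\in S:P(\omega)\ge1\}$ and $\sigma=(4\cdot2^{r/2}Td_r)^{-1}$. Since $q-q_0\le2d_r$ on $\mathcal H$, the Lipschitz constant of $P$ is at most $1/(2\sigma)$. Choose a maximal set $\{\omega_1,\dots,\omega_n\}\subset E$ with mutual distances at least $\sigma$. Every point of $E$ is within $\sigma$ of some $\omega_i$. The open intervals of length $\sigma$ centered at the $\omega_i$ are disjoint, and $P\ge1/2$ on them. Thus (\ref{eq:P}) gives
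\begin{equation}\label{eq:nsigma}
n\sigma\lesssim T^{-3}.
\end{equation}

\emph{Step 3: a structure that resonates with the motion.}
Let
\begin{equation*}
g(s)=\frac{\Omega^2}{2(s+\Omega)^2}+\frac1{2n}\sum_{i=1}^n\frac{\omega_i^2}{s^2+2\sigma s+\omega_i^2},
\end{equation*}
omitting the sum if $E$ is empty. Its DC gain is at most one, its natural frequencies lie in $S$, and its damping ratios are at least $\sigma/\Omega$.

For $0\le\omega\le\Omega_0/2$, all terms of $g(j\omega)$ have positive real part, and that of the first is $\gtrsim1$. For $\omega\ge\Omega_0/2$, all terms have negative imaginary part, and that of the first is $-\Omega^3\omega/(\Omega^2+\omega^2)^2$. Hence
\begin{equation}\label{eq:g1}
|g(j\omega)|\gtrsim1/\rho(\omega),\qquad\omega\in\mb R.
\end{equation}
For $\omega\in E$, keep only the imaginary part of a term with $|\omega-\omega_i|\le\sigma$. Using (\ref{eq:nsigma}), we obtain
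\begin{equation}\label{eq:g2}
|g(j\omega)|\ge\frac{\sigma\omega\omega_i^2/n}{(\omega_i^2-\omega^2)^2+4\sigma^2\omega^2}\gtrsim\frac1{n\sigma}\gtrsim T^3.
\end{equation}

For $\operatorname{Re}s>0$, each term of $sg(s)$ has positive real part. Together with (\ref{eq:g1}), this shows that $g$ has no zeros in the closed right half-plane. Therefore $1/g$ is a quadratic polynomial plus a stable transfer function. Since $y\in C_c^\infty(0,\infty)$, the signal $w=g^{-1}y$ is in $L_2$ and vanishes for $t<0$.

\emph{Step 4: the gain.}
By (\ref{eq:y2}) and (\ref{eq:g1}), $\int|\widehat y_2/g|^2d\omega\lesssim T^{-2}$. We split $\int|\widehat y_1/g|^2d\omega$ into three parts.
\begin{itemize}
\item The part with $|\omega|\in E$ is $\lesssim T^{-6}$ by (\ref{eq:g2}).
\item For $|\omega|\in S\setminus E$, we have $P^2\le P$ and $|\widehat\varphi|^2\le T$. This part is $\lesssim T^{-2}$ by (\ref{eq:P}) and (\ref{eq:g1}).
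\item By (\ref{eq:leak}) and (\ref{eq:g1}), the part with $|\omega|\notin S$ is $\lesssim T^{-2}\int P^2(1+|\omega|)^{-2}d\omega$. This is $\lesssim T^{-2}$, since $P^2$ has mean one on every period.
\end{itemize}
Thus $\|w\|\lesssim1/T$.

Apply $w$ to the closed loop with plant $g$. By Remark \ref{rem:idle} and induction over the samples, the controller samples at its idle instants, reads zero and applies zero. The closed-loop output is therefore $y$, and $\|y\|/\|w\|\gtrsim T$.

By (\ref{eq:dr}), $\log(\Omega/\sigma)\lesssim T^{51}$. Take $T=c\log^{1/51}(1/\zeta)$ with $c>0$ small enough. Then $\sigma/\Omega\ge\zeta$, so the plant is in $\mathcal G_\zeta$ and $J(\zeta)\gtrsim T$. The last assertion follows from $\mathcal G_\zeta\subset\mathcal G_0$.
\end{IEEEproof}

Theorems \ref{th:above} and \ref{th:below} together identify the critical rate.

\begin{corollary}
We have
\begin{equation*}
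\inf\{\lambda>0:J_{\rm det}(\lambda,0)<\infty\}=|S|/\pi.
\end{equation*}
The infimum is the same if only discrete-time IRCs with periodic clocks are allowed.
\end{corollary}

\section{DISCRETE-TIME IRC WITH A RANDOM CLOCK}\label{sec:ran}
Now let the $t_k$ be the jump times of a Poisson process $\Pi$ of rate $\lambda$. Set
\begin{equation*}
a=\alpha\lambda,\qquad\beta=\frac{\kappa\gamma}{1-\kappa\gamma}.
\end{equation*}
We compare (\ref{eq:IRC}) with the continuous-time IRC
\begin{equation}\label{eq:K}
K(s)=(sI-\lambda\Gamma D)^{-1}\lambda\Gamma=\frac{\kappa a}{s+a}I,
\end{equation}
that is, $\dot u=ae$. Let $y_c$ and $e_c$ be the signals of the loop with (\ref{eq:K}), driven by the same $w$.

The disturbance in Theorem \ref{th:below} is built from the clock. We therefore also allow disturbances that observe the random clock as it runs. We call $w$ \emph{adapted} if it is progressively measurable for the filtration of $\Pi$ and $\mb E\|w\|_\tau^2<\infty$ for all $\tau$.

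\begin{theorem}\label{th:poisson}
Let $\lambda>0$ and let (\ref{eq:par}) hold. Let $G$ be any plant (\ref{eq:G}) with $G(0)\le\gamma I$, with no restriction on its natural frequencies. If $w$ is nonrandom, then $\mb Ey=y_c$ and
\begin{equation}\label{eq:ms1}
\mb E\|y\|_\tau^2\le\left(1+\frac{\alpha\beta}{2-\alpha}\right)\|y_c\|_\tau^2.
\end{equation}
If $w$ is adapted, then
\begin{equation}\label{eq:ms2}
\mb E\|y-y_c\|_\tau^2\le\frac{\alpha\beta}{(\sqrt2-\sqrt\alpha)^2}\,\mb E\|y_c\|_\tau^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The continuous-time loop has the state matrix
\begin{equation*}
A_c=\begin{bmatrix}A&0\\0&-a\kappa I\end{bmatrix}Q.
\end{equation*}
Let $F=[0\ \ I]^T$, and define
\begin{equation*}
Y(t)=[C\ \ 0]e^{A_ct}F,\qquad Z(t)=[\kappa C\ \ {-I}]e^{A_ct}F.
\end{equation*}
These are the responses of $y$ and $e$ to an initial value of $u$. We first bound them independently of the plant.

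For $w=0$, (\ref{eq:NI}) gives $\dot W\le-a|e|^2/\kappa$ in the continuous-time loop. When $x(0)=0$, we have $W(0)=|u(0)|^2/(2\kappa)$. Hence
\begin{equation}\label{eq:Zb}
\int_0^\infty Z^TZ\,dt\le\frac1{2a}I.
\end{equation}
Next, $A_cQ^{-1}+Q^{-1}A_c^T\le-2a\kappa FF^T$. Integrating the derivative of $e^{A_ct}Q^{-1}e^{A_c^Tt}$ gives
\begin{align*}
2a\kappa\int_0^\infty YY^Tdt&\le C(I-\kappa C^TC)^{-1}C^T\\
&=(I-\kappa G(0))^{-1}G(0)\le(\beta/\kappa)I.
\end{align*}
The Laplace transform of $Y$ is $G((s+a)I-a\kappa G)^{-1}$, which is symmetric because $G$ is. Therefore $Y=Y^T$ and
\begin{equation}\label{eq:Yb}
\int_0^\infty Y^TY\,dt\le\frac{\beta}{2a\kappa^2}I.
\end{equation}

Consider now the digital loop. Since $\dot y=CAx$ and $Q>0$, Lemma \ref{lem:energy} bounds $\sup_{t\le\tau}W(t)$ by a plant-dependent multiple of $\tau\|w\|_\tau^2$. Hence all second moments below are finite. With the martingale $\widetilde\Pi(t)=\Pi(t)-\lambda t$, the law (\ref{eq:IRC}) reads
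\begin{equation*}
du=ae\,dt+\alpha e(t^-)\,d\widetilde\Pi.
\end{equation*}
Variation of constants gives
\begin{align*}
y(t)-y_c(t)&=\alpha\int_0^tY(t-s)e(s^-)\,d\widetilde\Pi(s),\\
e(t)-e_c(t)&=\alpha\int_0^tZ(t-s)e(s^-)\,d\widetilde\Pi(s).
\end{align*}
Both integrals have mean zero. The It\^o isometry, Fubini's theorem, (\ref{eq:Zb}), (\ref{eq:Yb}) and $a=\alpha\lambda$ give
\begin{align}
\mb E\|e-e_c\|_\tau^2&\le\frac\alpha2\,\mb E\|e\|_\tau^2,\label{eq:ee}\\
\mb E\|y-y_c\|_\tau^2&\le\frac{\alpha\beta}{2\kappa^2}\,\mb E\|e\|_\tau^2.\label{eq:yy}
\end{align}
Also, $e_c=\kappa s(s+a)^{-1}y_c$, so $\|e_c\|_\tau\le\kappa\|y_c\|_\tau$.

If $w$ is nonrandom, then so are $e_c$ and $y_c$, and they are the means of $e$ and $y$. Hence $\mb E\|e\|_\tau^2=\|e_c\|_\tau^2+\mb E\|e-e_c\|_\tau^2$, and similarly for $y$. By (\ref{eq:ee}), $\mb E\|e\|_\tau^2\le2\kappa^2\|y_c\|_\tau^2/(2-\alpha)$. Substitution in (\ref{eq:yy}) proves (\ref{eq:ms1}).

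If $w$ is adapted, (\ref{eq:ee}) and the triangle inequality give $(1-\sqrt{\alpha/2})^2\,\mb E\|e\|_\tau^2\le\kappa^2\mb E\|y_c\|_\tau^2$. Substitution in (\ref{eq:yy}) proves (\ref{eq:ms2}).
\end{IEEEproof}

\begin{theorem}\label{th:optimal}
For every $\lambda>0$, the IRC with $\alpha=1$, $\kappa=1/(2\gamma)$ and a Poisson clock of rate $\lambda$ has
\begin{equation}\label{eq:upper}
J(0)\le6\gamma\left(\frac\Omega\lambda+\frac\lambda{\Omega_0}\right).
\end{equation}
With $14$ in place of $6$, the bound also holds for adapted disturbances, when $\|w\|_\tau^2$ in (\ref{eq:gain}) is replaced by its expectation. Moreover, there is an absolute constant $c>0$ such that, for $0<\lambda\le\sqrt{\Omega_0\Omega}$,
\begin{equation}\label{eq:two}
c\,\frac{\gamma\Omega}\lambda\le J_{\rm ran}(\lambda,0)\le12\,\frac{\gamma\Omega}\lambda.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $G\in\mathcal G_0$ and $G_c=(I-GK)^{-1}G$. For $0\le\omega\le\Omega_0/2$ and for $\omega\ge2\Omega$, (\ref{eq:off}) gives $|G(j\omega)|\le4\gamma/3$. Since $|K(j\omega)|\le1/(2\gamma)$, we have $|G_c(j\omega)|\le4\gamma$ there.

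Consider any other $\omega>0$ that is not a pole frequency of $G$ or $G_c$. For $v\in\mb C^p$, let $z=G_c(j\omega)v$ and $f=v+K(j\omega)z$, so that $z=G(j\omega)f$. By (\ref{eq:G}), $\operatorname{Im}f^*z\le0$; that is,
\begin{equation*}
\frac{\kappa\lambda\omega}{\lambda^2+\omega^2}|z|^2\le-\operatorname{Im}v^*z\le|v||z|.
\end{equation*}
Hence $|G_c(j\omega)|\le2\gamma(\omega/\lambda+\lambda/\omega)$. In all cases,
\begin{equation*}
|G_c(j\omega)|\le4\gamma(\Omega/\lambda+\lambda/\Omega_0).
\end{equation*}
The rational matrix $G_c$ thus has no imaginary poles. It has none in the open right half-plane, since $W$ is nonincreasing when $w=0$. The last bound is therefore a bound on the $L_2$ gain from $w$ to $y_c$.

With $\alpha=\beta=1$, Theorem \ref{th:poisson} multiplies this gain by at most $\sqrt2$ for nonrandom $w$, and by at most $2+\sqrt2$ for adapted $w$. This proves all the upper bounds.

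For the lower bound, take a randomized controller of rate at most $\lambda$ with $J(0)<\infty$, and let $\ell=1/(2\lambda)$. Some interval $[t_*,t_*+\ell)$ contains at most $3/4$ idle instants in expectation. With probability at least $1/4$, it contains none.

In the first channel, use the plant $\gamma\Omega^2/(s^2+\Omega^2)$. Let $w=\cos\Omega(t-t_*)$ on this interval and $w=0$ elsewhere. On the event just described, Remark \ref{rem:idle} gives $u=0$ before $t_*+\ell$, so
\begin{equation*}
y(t_*+t)=\tfrac12\gamma\Omega t\sin\Omega t,\qquad0\le t<\ell.
\end{equation*}
Since $\Omega\ell\ge1/2$, the integral $\int_0^\ell t^2\sin^2\Omega t\,dt$ is at least an absolute constant times $\ell^3$. As $\|w\|^2\le\ell$, the lower bound in (\ref{eq:two}) follows.
\end{IEEEproof}

\section{NANOPOSITIONER EXAMPLE}\label{sec:ex}
We illustrate Theorem \ref{th:poisson} with the controller parameters of \cite{IRC}, where a nanopositioner with a first resonance at $14.86\,\mathrm{kHz}$ is damped using $D=-3$ and $\Gamma=0.01$ at $1.25\,\mathrm{MHz}$. These values give $\kappa=1/3$ and $a=37500\,\mathrm{s}^{-1}$ in (\ref{eq:K}). Assume that the plant has the form (\ref{eq:G}) with $G(0)\le1$, so that $\beta=1/2$.

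The same continuous-time IRC corresponds to a Poisson clock of $125\,\mathrm{kHz}$ with $\Gamma=0.1$, of $37.5\,\mathrm{kHz}$ with $\Gamma=1/3$, or of $25\,\mathrm{kHz}$ with $\Gamma=1/2$. By (\ref{eq:ms1}), the root-mean-square response to any nonrandom disturbance is at most $1.05$, $1.23$ and $1.59$ times the continuous-time response, respectively. These bounds hold however many higher modes are present, and the last rate is below the Nyquist rate of the first resonance.

This calculation concerns the ideal model. The actual device is only approximately NI and has latency, and no experiment is reported here.

\section{CONCLUSION}\label{sec:con}
For collocated flexible structures with bounded DC gain, natural frequencies in $S$ and no bound on the number of modes or lower bound on their damping, the critical rate for uniform disturbance attenuation by deterministic point sampling is $|S|/\pi$. The discrete-time IRC with a suitable clock works at every higher rate, so no more elaborate deterministic controller has a lower threshold. With a Poisson clock, it works at every positive rate in the mean-square sense, with a gain of optimal order at low rates. We have not determined what happens exactly at the critical rate, or the sharp growth in $1/\zeta$ below it.

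\end{document}
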